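# Exact minimax constants in nonparametric estimation of $C^1$ deterministic dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $C^1$ map $\phi$ of $[0,1]^d$ into itself is to be estimated from $n+1$ consecutive points of one orbit, the error being weighted by the inverse Voronoi spacings. Berlinet and Biau [2] placed the local minimax risk between a small constant and $2\|\mathrm d\phi\|_\infty$, assuming a dense orbit, nondegenerate triangulations and a point of local expansion. Assuming only $\|\mathrm d\phi\|_\infty>1$, we prove that this risk *equals* $2\|\mathrm d\phi\|_\infty$ once $n\ge 2d\lceil 6\sqrt d/\epsilon\rceil^d+2$, where $\epsilon$ is the radius of the neighborhood. The nearest neighbor estimator is then exactly minimax. If $d\ge2$ and the orbit is dense, the risk tends to the same constant even when the system is known up to a $C^1$ change of coordinates. For piecewise monotone maps of the interval, this last statement is false.

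*Index Terms* — Deterministic dynamical system, exact minimax constant, nearest neighbor estimator, Voronoi cell, conjugacy.

*AMS Classification*: 62G05, 62C20, 37C15.

## 1 Introduction

Each step of a deterministic system reveals one point of the graph of its evolution map. Reconstructing the map is therefore an interpolation problem, but one whose design is produced by the unknown function itself. Consistent reconstruction schemes are given by Adams and Nobel [1] and surveyed by McGoff, Mukherjee and Pillai [9]. For rates in models with noise, see Ziemann, Sandberg and Matni [13] and Schötz [12].

We study the noiseless model

$$X_1=x_1,\qquad X_{i+1}=\psi(X_i),\quad i\ge1,$$

where $\psi$ maps $K=[0,1]^d$ into itself and $X_1,\dots,X_{n+1}$ are observed. Given a $C^1$ map $\phi:K\to K$, a radius $\epsilon>0$ and a bound $L>\|\mathrm d\phi\|_\infty$, set

$$\mathcal V=\big\{\psi\in C^1(K,K):\ \|\psi-\phi\|_\infty\le\epsilon,\ \|\mathrm d\psi\|_\infty\le L\big\}.$$

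The local minimax risk over a class $\mathcal F\subset\mathcal V$ is

$$\mathcal R_n(\mathcal F)=\inf_{\hat\psi_n}\ \sup_{\psi\in\mathcal F}\ \big\|r_n(\cdot\,;\psi)\,(\hat\psi_n-\psi)\big\|_\infty .$$

The infimum runs over all estimators, and the rate function $r_n$ is the inverse of the local spacing of the observations.

This framework is due to Guerre and Maës [5] for $d=1$. Berlinet and Biau [2] extended it to all dimensions by triangulating the Voronoi cells. For $L=2\|\mathrm d\phi\|_\infty$ and large $n$, their Theorem 3.1 gives

$$C\Big(\frac1{\|\mathrm d\phi^{-1}\|_\infty}-1\Big)\le\mathcal R_n(\mathcal V)\le2\|\mathrm d\phi\|_\infty. \tag{1.1}$$

It requires a dense orbit, simplices that are nondegenerate uniformly in $n$, and a local inverse $\phi^{-1}$ with $\|\mathrm d\phi^{-1}\|_\infty<1$. The nondegeneracy condition is left unverified even in the example of [2]. Moreover, the proof yields $C\le1/12$, so the two sides of (1.1) differ by a factor of more than 24. We know of no later sharpening of (1.1).

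For a *fixed* design $D$, the corresponding question is classical in optimal recovery; see Krieg and Ullrich [8] and, for Sobolev classes, Krieg and Sonnleitner [7]. Over all $L$-Lipschitz functions, the pair $\pm L\operatorname{dist}(\cdot,D)$ shows that nearest neighbor interpolation is optimal. That argument needs data with a constant response. It does not apply here, because the responses are themselves the design points and must stay close to the values of $\phi$.

We determine the risk by making the dynamics generate an unfavorable design. The results are as follows.

- If $\|\mathrm d\phi\|_\infty>1$, the upper bound in (1.1) is an equality for every $x_1$, as soon as $n$ exceeds an explicit number depending only on $d$ and $\epsilon$ (Corollary 3.1). None of the three assumptions above is needed.
- If the orbit is dense, or merely infinite and recurrent, then for every $L>\|\mathrm d\phi\|_\infty$ we have $\mathcal R_n(\mathcal V)=L$ for large $n$ (Theorem 3.1).
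- If $d\ge2$ and the orbit is dense, the risk over the $C^1$ conjugates of $\phi$ in $\mathcal V$ tends to $L$ (Theorem 3.2). For piecewise monotone interval maps with a dense orbit, it is eventually at most $2L/3$ (Proposition 3.1).

Section 2 presents the geometric tools, Section 3 the results and Section 4 an example. All proofs are in Section 5.

## 2 Voronoi cells and clusters

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $e_1,\dots,e_d$ for the canonical basis. Open and closed balls of $\mathbb R^d$ are $B(c,r)$ and $\bar B(c,r)$. A diffeomorphism is *supported* in a set if it is the identity outside a compact subset of that set.

Throughout, $M=\|\mathrm d\phi\|_\infty$ and $D_n=\{X_1,\dots,X_n\}$. Since $K$ is convex, $\phi$ is $M$-Lipschitz. We write $X_i(\psi)$ when the underlying map must be specified.

### 2.2 Nearest neighbor and thin cells

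The Voronoi cell with nucleus $y\in D_n$ and its radius are

$$V_n(y)=\{x\in K:|x-y|=\operatorname{dist}(x,D_n)\},\qquad \operatorname{rad}V_n(y)=\max_{x\in V_n(y)}|x-y|.$$

Cells in $\mathbb R^d$ are defined likewise. The nearest neighbor estimator is $\tilde\psi_n(x)=X_{i+1}$, where $i\le n$ is the first index with $x\in V_n(X_i)$.

When $d\ge2$, a very small cluster of points can enclose a long, thin cell. Near the tip of such a cell, the whole cluster is hardly more informative than a single point.

**Lemma 2.1** *Let $d\ge2$, $m=2^d+1$, $\kappa\in(0,1/2)$ and $\eta\in(0,1/4)$. There are open balls $U_1,\dots,U_m\subset B(0,\eta)$ with the following property. Suppose a finite set $D\subset\mathbb R^d$ meets every $U_j$ and satisfies $D\cap\bar B(0,1/\eta)\subset\bigcup_jU_j$. Then every Voronoi cell of $D$ in $\mathbb R^d$ that contains $e_d$ has radius at most $1+3\kappa$.*

Such clusters can be formed from any dense sequence, at small scales, by a change of coordinates whose distortion does not depend on $n$.

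**Lemma 2.2** *Let $d,\eta,U_1,\dots,U_m$ be as above. Let $(X_i)$ be dense in $K$ and let $z$ be interior to $K$. Every infinite set of positive integers contains an infinite subset $J$ for which there exist*

- *maps $\alpha_n(u)=c_n+\rho_nu$, $n\in J$, with $\rho_n>0$, $\rho_n\to0$ and $c_n\to z$,*
- *a compactly supported smooth diffeomorphism $g$ of $\mathbb R^d$, independent of $n$,*

*such that, for $n\in J$, the set $g(\alpha_n^{-1}(D_n))$ meets every $U_j$ and*

$$g(\alpha_n^{-1}(D_{n+1}))\cap\bar B(0,1/\eta)\subset\textstyle\bigcup_jU_j .$$

## 3 Exact risk in the estimation of a dynamical system

### 3.1 Spacings and rate functions

**Definition 3.1** *A* spacing function *is a function $S_n$ on $K$, computed from the observations, such that*

$$\operatorname{dist}(x,D_n)\le S_n(x)\le\max\{\operatorname{rad}V_n(y):\ y\in D_n,\ x\in V_n(y)\}.$$

*The associated rate function is $r_n=1/S_n$, with the convention $\infty\cdot0=0$.*

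In [2], each cell is cut into simplices with the nucleus as apex, and $S_n(x)$ is the longest edge issuing from the nucleus in the simplex assigned to $x$. This is a spacing function, whichever triangulation is used. For $d=1$ it is the spacing of [5]: half the length of the gap of $D_n$ containing $x$, or the full length for the two end intervals. Unless stated otherwise, our results hold for every spacing function.

As in Proposition 3.2 of [2], every $\psi\in\mathcal V$ satisfies

$$|\tilde\psi_n(x)-\psi(x)|\le L\operatorname{dist}(x,D_n)\le L\,S_n(x).$$

Hence

$$\mathcal R_n(\mathcal F)\le L\qquad\text{for all }\mathcal F\subset\mathcal V,\ n\ge1, \tag{3.1}$$

and $\tilde\psi_n$ is exactly minimax whenever equality holds.

Some statements use one of the following hypotheses.

- **H0** The points $X_i(\phi)$ are pairwise distinct, and one of them is a limit point of the sequence.
- **H1** The sequence $(X_i(\phi))$ is dense in $K$.

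The second is equivalent to hypothesis H1 of [2], and it implies **H0**. In turn, **H0** implies $M\ge1$. Otherwise the only limit point would be the fixed point of the contraction $\phi$, and the orbit would be eventually constant.

### 3.2 The exact minimax risk

**Theorem 3.1** *Let $\phi:K\to K$ be of class $C^1$, and let $x_1\in K$, $\epsilon>0$ and $L>M$.*

(a) *If $L>2$ and $L\ge M+1$, then $\mathcal R_n(\mathcal V)=L$ for all*

$$n\ge2d\left\lceil\frac{3L\sqrt d}{\epsilon(L-M)}\right\rceil^d+2.$$

(b) *If* **H0** *holds, then $\mathcal R_n(\mathcal V)=L$ for all large $n$, with no further condition on $L$.*

The neighborhood of [2] corresponds to $L=2M$, which satisfies the conditions of (a) when $M>1$.

**Corollary 3.1** *Let $\phi:K\to K$ be of class $C^1$ with $\|\mathrm d\phi\|_\infty>1$, and let $L=2\|\mathrm d\phi\|_\infty$. For every $x_1\in K$ and $\epsilon>0$,*

$$\mathcal R_n(\mathcal V)=2\|\mathrm d\phi\|_\infty\qquad\text{for all } n\ge2d\lceil6\sqrt d/\epsilon\rceil^d+2 .$$

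The assumptions behind (1.1) imply $\|\mathrm d\phi\|_\infty>1$, so the corollary covers every case of Theorem 3.1 of [2]. The threshold depends on neither $\phi$ nor $x_1$. It also allows shrinking neighborhoods, of radius $\epsilon_n=C_d\,n^{-1/d}$ for a suitable constant $C_d$.

### 3.3 Systems known up to a change of coordinates

The unfavorable maps used for Theorem 3.1 have eventually periodic orbits. Such maps are allowed in [2], whereas [5] requires every competing map to have a dense orbit. To see whether the constant is due to these maps, consider

$$\mathcal C=\big\{\psi\in\mathcal V:\ \psi=h\circ\phi\circ h^{-1},\ h\text{ a }C^1\text{ diffeomorphism of }K,\ h(x_1)=x_1\big\}.$$

This class contains the alternatives used in [2] to prove (1.1). Under **H1**, the orbit of $x_1$ is dense for every member of $\mathcal C$.

**Theorem 3.2** *Let $d\ge2$, let $\phi:K\to K$ be of class $C^1$, and assume* **H1**. *For all $\epsilon>0$ and $L>M$,*

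$$\lim_{n\to\infty}\mathcal R_n(\mathcal C)=L.$$

*The same limit therefore holds for the class of all $\psi\in\mathcal V$ under which $x_1$ has a dense orbit.*

The condition $d\ge2$ cannot be dropped from the statement about $\mathcal C$.

**Proposition 3.1** *Let $d=1$ and let $S_n$ be the spacing of* [5] *and* [2]. *Assume* **H1**, *and assume that $[0,1]$ is a finite union of intervals on which the $C^1$ map $\phi$ is strictly monotone. Then $\mathcal R_n(\mathcal C)\le2L/3$ for all large $n$.*

We obtain no speed of convergence in Theorem 3.2. For $d=1$, we do not determine the constant over $\mathcal C$ or over the maps with a dense orbit.

## 4 An example

Let $f(t)=4t(1-t)$ and $\phi(u)=(f(u_1),\dots,f(u_d))$, so that $M=4$. Take $L=8$ and the spacings of [2]. By Corollary 3.1, $\mathcal R_n(\mathcal V)=8$ for every $x_1$, once $n$ reaches the stated threshold.

The map $f$ is mixing for the arcsine law. Hence $\phi$ is ergodic for a measure equivalent to Lebesgue measure, and **H1** holds for almost every $x_1$. For such $x_1$, we get $\mathcal R_n(\mathcal C)\to8$ if $d\ge2$, while eventually $\mathcal R_n(\mathcal C)\le16/3$ if $d=1$.

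In delay coordinates, $f$ becomes $\phi(u_1,u_2)=(f(u_1),u_1)$. The differential is singular everywhere and orbits lie on a parabola after one step, so (1.1) does not apply. Corollary 3.1 does apply, with $L=2\sqrt{17}$, and gives the exact risk $2\sqrt{17}$.

## 5 Proofs of the results

By (3.1), Theorems 3.1 and 3.2 require only lower bounds. We use the usual two-point argument. If $\psi_+,\psi_-\in\mathcal F$ generate the same $X_1,\dots,X_{n+1}$, they produce the same estimate and the same $S_n$. The triangle inequality then gives, for $x\in K\setminus D_n$,

$$\mathcal R_n(\mathcal F)\ge\frac{|\psi_+(x)-\psi_-(x)|}{2S_n(x)}. \tag{5.1}$$

Several devices below are adapted from earlier work. The use of conjugacies to preserve the observations comes from [5] and [2]. Closing an orbit at a selected near return is the elementary step behind Pugh's closing lemma [11]. Modifying derivatives by a conjugacy spread along an orbit is in the spirit of Bonatti, Crovisier and Wilkinson [3]. Realizing a path of matrices on nested scales is in the spirit of Gourmelon [4]. We prove the versions that we need.

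### 5.1 Proof of Theorem 3.1 (a)

Put $\epsilon_0=\epsilon(L-M)/(2L)$. A finite family of assignments $y_i\mapsto v_i$, with $y_i,v_i\in K$, is *admissible* if

$$|v_i-v_j|<L|y_i-y_j|\quad(i\ne j),\qquad|v_i-\phi(y_i)|<\epsilon_0. \tag{5.2}$$

**Lemma 5.1** *For every admissible family, there is $\psi\in\mathcal V$ with $\psi(y_i)=v_i$ for all $i$.*

**Proof of Lemma 5.1** Let $r=\epsilon/(2L)$, so that $\epsilon_0=(L-M)r$. Choose $L'\in(M,L)$ such that

$$|v_i-v_j|<L'|y_i-y_j|\quad(i\neq j),\qquad|v_i-\phi(y_i)|<(L'-M)r.$$

Let $K'$ be the set of points of $K$ at distance at least $r$ from every $y_i$. For $x\in K'$,

$$L'|x-y_i|-|\phi(x)-v_i|\ge(L'-M)r-|v_i-\phi(y_i)|>0.$$

So, for small $\tau>0$, the map equal to $\phi$ on $K'$ and to $v_i$ on $\bar B(y_i,\tau)$ is well defined and $L'$-Lipschitz.

Kirszbraun's theorem [6] states that a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to $\mathbb R^d$ with the same Lipschitz constant. Composing an extension with the projection onto $K$, we obtain an $L'$-Lipschitz extension $F:\mathbb R^d\to K$. If $x\in K$ and $|x-y_i|<r$, then

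$$|F(x)-\phi(x)|\le L'r+(L'-M)r+Mr=2L'r<\epsilon.$$

Convolve $F$ with a smooth probability density supported in a sufficiently small ball around $0$. The result is smooth, $K$-valued and $L'$-Lipschitz. It equals $v_i$ at $y_i$ and is within $\epsilon$ of $\phi$ on $K$. ■

Since the inequalities (5.2) are strict, admissibility has the following *stability property*. If each assignment of an admissible family is replaced by finitely many sufficiently close assignments in $K\times K$, one only has to check the first inequality of (5.2) between assignments that replace the same one.

A *lasso* with parameters $a,p\ge1$ is a sequence $Y_1=x_1,Y_2,\dots,Y_{a+p}$ such that $Y_{a+p}=Y_a$ and the family $Y_i\mapsto Y_{i+1}$, $i<a+p$, is admissible.

**Proposition 5.1** *If there is a lasso with $L^p>2$, then $\mathcal R_n(\mathcal V)=L$ for all $n\ge a+1+2dp$.*

**Proof of Proposition 5.1**

*Step 1: detaching the cycle.* Let $q_1,\dots,q_p\in K$ be close to $Y_{a+1},\dots,Y_{a+p}$, with $q_p\ne Y_a$. Consider the family

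$$Y_1\mapsto\cdots\mapsto Y_a\mapsto q_1\mapsto\cdots\mapsto q_p\mapsto q_1. \tag{5.3}$$

Only $Y_a\mapsto q_1$ and $q_p\mapsto q_1$ replace the same assignment, and their values coincide. By stability, (5.3) is admissible.

Choosing the $q_j$ interior to $K$ gives a lasso with parameters $a+1,p$ whose cycle is interior. It therefore suffices to treat $n\ge a+2dp$ when $Y_a,\dots,Y_{a+p}$ are interior.

*Step 2: a test point.* Fix $\kappa\in(0,1/2)$. For small $s>0$, use (5.3) with $q_j=Y_{a+j}$ for $j<p$ and $q_p=Y_a-2se_d$. Set

$$x=q_p+(1-\kappa)se_d,\qquad v_\pm=q_1\pm(1-2\kappa)Lse_1.$$

These points lie in $K$, and $(x,v_\pm)\to(Y_a,Y_{a+1})$ as $s\to0$. Moreover,

$$|v_\pm-q_1|<L|x-q_p|<L|x-Y_a|.$$

By stability, (5.3) remains admissible after adding either $x\mapsto v_+$ or $x\mapsto v_-$. Fix such an $s$, small enough that $q_p$ is strictly closer to $x$ than every other point of (5.3).

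*Step 3: enclosing the test point in a thin cell.* Enumerate the $2d$ vectors

$$0,\ -e_d,\ \pm e_1,\dots,\pm e_{d-1}$$

as $Z_0=0,Z_1,\dots,Z_{2d-1}$, with indices taken modulo $2d$. Their mutual distances lie in $[1,2]$. Put $\lambda=2^{1/p}<L$ and, for small $\tau>0$,

$$q_{j,k}=q_j+\tau\lambda^jZ_k.$$

Replace the assignments starting at the $q_j$ by

$$q_{j,k}\mapsto q_{j+1,k}\quad(j<p),\qquad q_{p,k}\mapsto q_{1,k+1}.$$

For fixed $j<p$, distances are multiplied by $\lambda$. For $j=p$, the points are at least $2\tau$ apart and their values at most $2\tau\lambda$ apart. By stability, both enlarged families are admissible.

Lemma 5.1 provides $\psi_\pm\in\mathcal V$ with $\psi_\pm(x)=v_\pm$ and with the same orbit from $x_1$. For $n\ge a+2dp$, the set $D_n$ consists of $Y_1,\dots,Y_a$ and all the $q_{j,k}$.

Since $Z_k\cdot e_d\le0$, the unique nearest neighbor of $x$ is $q_p=q_{p,0}$ for small $\tau$. Comparing $q_p$ with the points $q_p+2\tau Z_k$ and with $Y_a=q_p+2se_d$ gives

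$$V_n(q_p)\subset q_p+[-\tau,\tau]^{d-1}\times[-\tau,s].$$

Thus $S_n(x)\le s+d\tau$, and (5.1) yields

$$\mathcal R_n(\mathcal V)\ge\frac{(1-2\kappa)Ls}{s+d\tau}.$$

The range of $n$ does not depend on $\tau$, $s$ or $\kappa$. Let $\tau\to0$ and then $\kappa\to0$. ■

We now prove (a). Put $\rho=2\epsilon_0/3$ and $N=\lceil\sqrt d/\rho\rceil^d$, and write $X_i=X_i(\phi)$. Let $b$ be the first index such that $|X_b-X_a|\le\rho$ for some $a<b$. Since $K$ is a union of $N$ cubes of diameter at most $\rho$, we have $b\le N+1$.

The points $X_1,\dots,X_{b-1}$ are more than $\rho$ apart. Hence, for $i<b-1$,

$$|X_{i+1}-X_a|\le M|X_i-X_{b-1}|+\rho<(M+1)|X_i-X_{b-1}|\le L|X_i-X_{b-1}|.$$

Also $|X_a-\phi(X_{b-1})|\le\rho<\epsilon_0$. So $X_1,\dots,X_{b-1},X_a$ is a lasso with $p=b-a\le N$ and $L^p>2$. Finally,

$$a+1+2dp=b+1+(2d-1)p\le2dN+2,$$

and Proposition 5.1 applies. ■

### 5.2 Proof of Theorem 3.1 (b)

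The next lemma makes the derivative small at prescribed places while raising its maximum only slightly. It is also used for Theorem 3.2.

**Lemma 5.2** *Assume $1\le M<L$. Let $z_0\in K$ be such that the points $z_k=\phi^k(z_0)$, $k\ge0$, are pairwise distinct. Let $\delta\in(0,1)$ and $\epsilon'>0$. There is a smooth diffeomorphism $h$ of $K$, fixing $x_1$, such that $\phi_0=h\circ\phi\circ h^{-1}$ satisfies $\|\phi_0-\phi\|_\infty<\epsilon'$, $\|\mathrm d\phi_0\|_\infty<L$ and the following.*

(i) *Near $z_0$, $h$ is the homothety with center $z_0$ and ratio $\delta$. Moreover $\phi_0(z_0)=z_1$ and $\mathrm d\phi_0(z_0)=\mathrm d\phi(z_0)$.*

(ii) *$\|\mathrm d\phi_0(w)\|\le\delta M$ if $w=z_1$ or $\phi_0(w)=z_0$.*

(iii) *If $\mathrm d\phi(z_0)$ is invertible, the same bound holds whenever $\phi_0(w)=z_1$ and $w\ne z_0$.*

**Proof of Lemma 5.2** Choose $\gamma>0$ with $e^\gamma M<L$. Put $\ell=2\log(1/\delta)$ and

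$$\ell_0=\ell_1=\ell/2,\qquad\ell_k=\max\{0,\ell-(k-2)\gamma\}\quad(k\ge2).$$

Then $\ell_{k+1}\ge\ell_k-\gamma$ for all $k$. Let $N$ be the first index with $\ell_N=0$, and choose $\theta>0$ such that

$$(1+\ell\theta)\,e^\gamma M^{1+\ell\theta}<L. \tag{5.4}$$

Take $r>0$ so small that:

- $(1+M)r<\epsilon'$, and the balls $\bar B(z_k,Mr)$, $0\le k\le N$, are disjoint;
- for $k\le N$, the ball $\bar B(z_k,r)$ meets only those facets of $K$ that contain $z_k$, and it contains $x_1$ only if $x_1=z_k$;
- if $\mathrm d\phi(z_0)$ is invertible, $\phi$ is injective on $K\cap\bar B(z_0,r)$.

Since $\int_0^r\mathrm dt/t=\infty$, there is a smooth nonincreasing $\chi:[0,\infty)\to[0,1]$, equal to 1 near 0 and to 0 on $[r/2,\infty)$, with $|t\chi'(t)|\le\theta$. Put $\mu_k(t)=e^{-\ell_k\chi(t)}$ and

$$h(z_k+u)=z_k+\mu_k(|u|)\,u\qquad(|u|\le r,\ 0\le k\le N),$$

with $h$ the identity elsewhere.

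The map $h$ is a diffeomorphism of each ball preserving its radii. It is therefore a diffeomorphism of $K$ fixing $x_1$. Both $h$ and $h^{-1}$ move points by at most $r$, so $\|\phi_0-\phi\|_\infty\le(1+M)r<\epsilon'$.

Let $\mu(w)=\mu_k(|w-z_k|)$ on $\bar B(z_k,r)$, and $\mu=1$ elsewhere. The singular values of $\mathrm dh(w)$ lie between $\mu(w)$ and $(1+\ell\theta)\mu(w)$. Consequently,

$$\|\mathrm d\phi_0(h(w))\|\le(1+\ell\theta)\,M\,\frac{\mu(\phi(w))}{\mu(w)}.$$

If $\mu(w)=1$, the last ratio is at most 1. Otherwise $t=|w-z_k|\le r$ for some $k<N$, and $|\phi(w)-z_{k+1}|\le Mt$. Using $\chi(Mt)\ge\chi(t)-\theta\log M$, we get

$$\mu(\phi(w))\le\mu_{k+1}(Mt)\le M^{\ell\theta}\mu_{k+1}(t)\le e^\gamma M^{\ell\theta}\mu(w).$$

By (5.4), $\|\mathrm d\phi_0\|_\infty<L$.

Near $z_0,z_1,z_2$, the map $h$ is a homothety with ratio $\delta,\delta,\delta^2$ respectively. This gives (i), and (ii) at $z_1$.

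A preimage $w$ of $z_0$ under $\phi$ lies in no ball $\bar B(z_k,r)$ with $k<N$, because $\phi$ maps the part of that ball in $K$ into $\bar B(z_{k+1},Mr)$. Under the assumption of (iii), the same holds for a preimage $w\ne z_0$ of $z_1$, using injectivity when $k=0$. In both cases $h$ is the identity near $w$, and $\mathrm d\phi_0(w)=\delta\,\mathrm d\phi(w)$. Since $\phi_0^{-1}(z_j)=h(\phi^{-1}(z_j))$ for $j=0,1$, this proves (ii) and (iii). ■

Now assume **H0**, and let $z_0$ be a term of the orbit which is also a limit point. Apply Lemma 5.2 with $\delta=1/4$ and $\epsilon'=\epsilon_0/2$. Write $X_i=X_i(\phi_0)=h(X_i(\phi))$. These points are distinct, and $z_0$ is again both a term and a limit point.

By (ii) and uniform continuity, there is $s>0$ such that $\|\mathrm d\phi_0\|\le M/2$ within distance $2s$ of the compact set $\phi_0^{-1}(z_0)$.

Let $b\to\infty$ along a subsequence with $X_b\to z_0$. Choose $a<b$ minimizing $\rho=|X_a-X_b|$. Then $\rho\to0$, $X_a\to z_0$ and, by compactness, $\operatorname{dist}(X_{b-1},\phi_0^{-1}(z_0))\to0$. Also $p=b-a\to\infty$, since otherwise $z_0$ would be periodic. As $L>1$, we can fix $b$ with

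$$L^p>2,\qquad \operatorname{dist}(X_{b-1},\phi_0^{-1}(z_0))\le s,\qquad\rho<\min\{\epsilon_0/2,\ (L-\|\mathrm d\phi_0\|_\infty)s\}.$$

Let $i<b-1$ and $t=|X_i-X_{b-1}|$. If $t\le s$, the choice of $a$ gives

$$|X_{i+1}-X_a|\le2|X_{i+1}-X_b|\le Mt<Lt.$$

If $t>s$, then

$$|X_{i+1}-X_a|\le\|\mathrm d\phi_0\|_\infty t+\rho<Lt.$$

The remaining conditions in (5.2) follow from $\|\mathrm d\phi_0\|_\infty<L$, $\|\phi_0-\phi\|_\infty<\epsilon_0/2$ and $\rho<\epsilon_0/2$. Thus $X_1,\dots,X_{b-1},X_a$ is a lasso, and Proposition 5.1 applies. ■

### 5.3 Proof of Theorem 3.2

The two alternatives will differ by a slow twist in the empty annulus around a cluster.

**Lemma 5.3** *Let $d\ge2$, let $A$ be an invertible matrix with $\|A\|<L$, and let $\kappa\in(0,1/2)$. There are $\eta\in(0,1/4)$ and smooth diffeomorphisms $g_+,g_-$ of $\mathbb R^d$, equal to the identity outside $\{\eta<|u|<1/\eta\}$, such that*

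$$\|A\,\mathrm dg_\pm\|_\infty<L,\qquad Ag_\pm(e_d)=\pm(1-\kappa)Le_d.$$

**Proof of Lemma 5.3** Let $G$ be the open set of matrices of norm less than $L$ whose determinant has the same sign as $\det A$. It is path connected: the matrices with a given sign of determinant form a path connected set, and any path can be scaled down.

Since $d\ge2$, there are orthogonal matrices $O_\pm$ with this sign of determinant and with $O_\pm e_d=\pm e_d$. Choose smooth paths $\Gamma_\pm:\mathbb R\to G$ with $\Gamma_\pm(0)=(1-\kappa)LO_\pm$ and $\Gamma_\pm(t)=A$ for $|t|\ge1$. For $\theta>0$, put $\eta=e^{-1/\theta}$ and

$$g_\pm(u)=A^{-1}\Gamma_\pm(\theta\log|u|)\,u,\qquad g_\pm(0)=0.$$

With $t=\theta\log|u|$,

$$A\,\mathrm dg_\pm(u)=\Gamma_\pm(t)+\theta\,\Gamma_\pm'(t)\frac{uu^{\mathsf T}}{|u|^2}.$$

For small $\theta$, these matrices stay in a compact subset of $G$, and $\eta<1/4$. Each $g_\pm$ is then a proper local diffeomorphism of $\mathbb R^d$. It is thus a covering map, and hence a diffeomorphism. ■

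We now prove the theorem.

*Step 1: choice of the parameters.* By **H1**, the compact set $\phi(K)$ is dense, so $\phi$ is onto. By Sard's theorem, $\det\mathrm d\phi$ does not vanish identically. We can thus choose $z_0=X_k(\phi)$, with $k\ge2$, interior to $K$ and such that $A=\mathrm d\phi(z_0)$ is invertible. The point $z_1=\phi(z_0)$ is then interior, and $x_1,z_0,z_1$ are distinct.

Fix $\kappa\in(0,1/2)$ and an infinite set of positive integers. Take successively:

- $\eta$ and $g_\pm$ from Lemma 5.3;
- the balls $U_j$ from Lemma 2.1;
- $J$, $\alpha_n$ and $g$ from Lemma 2.2, applied to the orbit of $\phi$ at $z=z_0$.

Put $f_\pm=g_\pm^{-1}\circ g$. Choose $R>1/\eta$ such that $g$ is supported in $B(0,R)$. Let $\Lambda_0\ge1$ bound the derivatives of $g,f_+,f_-$ and their inverses. Put $\Lambda=2\|A\|\,\|A^{-1}\|\Lambda_0$, and choose $\delta>0$ with $2\delta\Lambda^2<1$. Finally, take $h$ and $\phi_0$ from Lemma 5.2 with $\epsilon'=\epsilon/2$.

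From now on, $n\in J$ is large. By Lemma 5.2 (i), $h\circ\alpha_n$ agrees on $\bar B(0,R)$ with

$$\beta_n(u)=h(c_n)+\delta\rho_nu.$$

The conclusion of Lemma 2.2 involves only points with coordinates in $B(0,R)$. It therefore holds for the orbit $X_i(\phi_0)=h(X_i(\phi))$, with $\beta_n$ in place of $\alpha_n$.

*Step 2: the two conjugates.* Put $W_n=\beta_n(B(0,R))$ and $W_n'=\phi_0(W_n)$. These open sets shrink to $z_0$ and $z_1$, so they are disjoint and avoid $x_1$. Using the local inverse of $\phi_0$ that sends $z_1$ to $z_0$, define

$$H_\pm=\begin{cases}\beta_n\circ f_\pm\circ\beta_n^{-1}&\text{on }W_n,\\ \phi_0\circ\beta_n\circ g\circ\beta_n^{-1}\circ\phi_0^{-1}&\text{on }W_n',\\ \text{the identity}&\text{elsewhere.}\end{cases}$$

These are $C^1$ diffeomorphisms of $K$, supported in $W_n\cup W_n'$ and preserving both sets. Their derivatives, and those of their inverses, are bounded by $\Lambda$.

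Set $\psi_\pm=H_\pm\circ\phi_0\circ H_\pm^{-1}$. Since $g\circ f_\pm^{-1}=g_\pm$,

$$\psi_\pm=\phi_0\circ\beta_n\circ g_\pm\circ\beta_n^{-1}\qquad\text{on }W_n. \tag{5.5}$$

*Step 3: both maps belong to $\mathcal C$.* As $n\to\infty$, $\psi_\pm\to\phi_0$ uniformly, so eventually $\|\psi_\pm-\phi\|_\infty\le\epsilon$. It remains to bound the derivative.

On $W_n$, $\mathrm d\phi_0$ tends uniformly to $A$. By (5.5) and Lemma 5.3, $\|\mathrm d\psi_\pm\|<L$ there.

Every other point has the form $H_\pm(w)$ with $w\notin W_n$, and

$$\mathrm d\psi_\pm(H_\pm(w))=\mathrm dH_\pm(\phi_0(w))\ \mathrm d\phi_0(w)\ \mathrm dH_\pm(w)^{-1}. \tag{5.6}$$

If $w\notin W_n'$ and $\phi_0(w)\notin W_n\cup W_n'$, this equals $\mathrm d\phi_0(w)$, whose norm is less than $L$.

Let $\Sigma_n$ be the set of the remaining points $w\notin W_n$. A limit point $w^*$ of a sequence $w_n\in\Sigma_n$ satisfies one of

$$w^*=z_1,\qquad\phi_0(w^*)=z_0,\qquad\phi_0(w^*)=z_1\ \text{ with } w^*\ne z_0.$$

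For the last case, note that $\phi_0$ is injective near $z_0$. Points outside $W_n$ that are mapped into $W_n'=\phi_0(W_n)$ therefore stay away from $z_0$.

By Lemma 5.2 (ii), (iii) and compactness, $\|\mathrm d\phi_0\|\le2\delta M$ on $\Sigma_n$ for large $n$. The norm of (5.6) is then at most $2\delta M\Lambda^2<L$. Hence $\psi_\pm\in\mathcal C$.

*Step 4: the lower bound.* We have $X_i(\psi_\pm)=H_\pm(X_i(\phi_0))$, and $H_+=H_-$ outside $W_n$. Suppose $i\le n+1$ and $X_i(\phi_0)=\beta_n(u)\in W_n$. By Lemma 2.2, either $|g(u)|<\eta$ or $|g(u)|>1/\eta$. In both cases $f_\pm(u)=g(u)$. So $\psi_+$ and $\psi_-$ generate the same $n+1$ observations.

In the coordinates given by $\beta_n$, their common set $D_n$ satisfies the assumptions of Lemma 2.1. At $x=\beta_n(e_d)$, which is not in $D_n$, this gives

$$S_n(x)\le(1+3\kappa)\delta\rho_n.$$

By (5.5) and the continuity of $\mathrm d\phi_0$ at $z_0$,

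$$|\psi_+(x)-\psi_-(x)|=\delta\rho_n\big(|Ag_+(e_d)-Ag_-(e_d)|+o(1)\big)=\delta\rho_n\big(2(1-\kappa)L+o(1)\big).$$

Inequality (5.1) yields

$$\liminf_{n\in J}\mathcal R_n(\mathcal C)\ge\frac{1-\kappa}{1+3\kappa}\,L.$$

Every infinite set of positive integers contains such a set $J$, so the bound holds along the full sequence. Let $\kappa\to0$ and use (3.1). ■

### 5.4 Proof of Proposition 3.1

For large $n$, each gap between consecutive points of $\{X_1(\phi),\dots,X_n(\phi)\}$ contains at most one turning point of $\phi$, and $\phi$ is monotone on the two end intervals.

Let $\psi=h\circ\phi\circ h^{-1}\in\mathcal C$. Since $X_i(\psi)=h(X_i(\phi))$, the order of the first two observations reveals whether $h$ is increasing or decreasing. The observations therefore determine the shape of $\psi$ on each of their own gaps: increasing, decreasing, increasing then decreasing, or the reverse. The values of $\psi$ on $D_n$ are observed.

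Let $x$ lie inside a gap with endpoints $y,y'\in D_n$. Put $s=|x-y|$ and $t=|x-y'|$, so that $s+t=2S_n(x)$. For the first three shapes, label the endpoints so that $\psi(y)\le\psi(y')$. Then

$$\psi(x)\in[\psi(y),\psi(y)+Ls]\cap[\psi(y')-Lt,\psi(y')+Lt].$$

This known interval has length at most

$$L\min(s,2t)\le\tfrac23L(s+t)=\tfrac43LS_n(x).$$

Its midpoint estimates $\psi(x)$ with error at most $\frac23LS_n(x)$. The fourth shape is symmetric.

On an end interval, monotonicity in a known direction confines $\psi(x)$ to a known interval of length at most $LS_n(x)$. Its midpoint has error at most $\frac12LS_n(x)$. ■

### 5.5 Proof of Lemma 2.1

Consider the polytope

$$P=\Big\{u:\ \frac4\eta\sum_{i<d}|u_i|+\frac{|u_d|}{1+\kappa}\le1\Big\}.$$

It lies in $\bar B(0,1+\kappa)$ and contains $e_d$ in its interior. Put $t_1=0$, and let $t_2,\dots,t_m$ be the reflections of $0$ in its $2^d$ facet hyperplanes. Each hyperplane contains one of the points $\pm\frac\eta4e_1$, so $|t_j|\le\eta/2$.

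The function

$$\Delta(u)=\min_{j\ge2}|u-t_j|-|u|$$

is positive in the interior of $P$ and negative outside $P$. Choose $0<\sigma<\min(\kappa,\eta/2)$ such that $\Delta(e_d)>2\sigma$ and $\Delta<-2\sigma$ on the sphere $\{|u|=1+2\kappa\}$. Put $U_j=B(t_j,\sigma)$.

Let $D$ be as in the statement. Its points in $U_1$ are within $1+\sigma$ of $e_d$, and all its other points are farther away. A cell containing $e_d$ therefore has its nucleus $y$ in $U_1$. For $|u|=1+2\kappa$,

$$|u-y|>|u|-\sigma>\min_{j\ge2}|u-t_j|+\sigma>\operatorname{dist}(u,D).$$

So the cell misses this sphere. Being convex, it lies in $B(0,1+2\kappa)$, and its radius is at most $1+2\kappa+\sigma\le1+3\kappa$. ■

### 5.6 Proof of Lemma 2.2

*Step 1: selecting a scale.* We use a standard point-selection argument. Let $\omega_n=\max_{x\in K}\operatorname{dist}(x,D_n)$, which tends to 0. Call a pair $(c,\rho)$ *rich* if $\bar B(c,m\rho)$ contains $m$ points of $D_n$ at mutual distances at least $\rho$.

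For large $n$, the pair $(z,\rho)$ with $\rho=2\omega_n$ is rich. Indeed, each of the points $z+(2j-m-1)\rho e_1$, $1\le j\le m$, lies in $K$ and is within $\rho/2$ of $D_n$.

Starting from this pair, replace the current $(c,\rho)$ by a rich pair $(c',\rho')$ with

$$\rho'\le\rho/2,\qquad|c'-c|\le\rho/\sqrt{\omega_n},$$

as long as one exists. The process stops because $D_n$ is finite. The final pair $(c_n,\rho_n)$ satisfies $\rho_n\le2\omega_n$ and $|c_n-z|\le4\sqrt{\omega_n}$.

Put $\alpha_n(u)=c_n+\rho_nu$ and $E_n=\alpha_n^{-1}(D_n)$. Considering a maximal $t$-separated subset, we obtain from the stopping rule:

(∗) If $0<t\le1/2$ and $|u|\le\omega_n^{-1/2}$, then $E_n\cap\bar B(u,mt)$ is covered by at most $m-1$ closed balls of radius $t$ with centers in $\bar B(u,mt)$.

*Step 2: a limit set of zero length.* Within the given set of integers, pass to a subsequence $J$ along which:

- $E_n$ converges in the sense of Kuratowski to a closed set $E_\infty$;
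- the $m$ rescaled points witnessing richness converge to distinct points $p_1,\dots,p_m\in E_\infty$;
- $\alpha_n^{-1}(X_{n+1})$ converges or tends to infinity.

Let $E$ be $E_\infty$ together with the last limit, if it is finite. Any compact set disjoint from $E$ is eventually disjoint from $\alpha_n^{-1}(D_{n+1})$.

Fix $R>0$, and cover $\bar B(0,R)$ by $Q$ balls of radius $m/2$ centered in it. Apply (∗) successively with $t=\frac12,\frac1{2m},\frac1{2m^2},\dots$ All centers stay in $\bar B(0,R+m)$, so this is allowed for large $n$. For every $k\ge1$, the set $E_n\cap\bar B(0,R)$ is thus covered by at most $Q(m-1)^k$ closed balls of radius $m^{1-k}/2$.

Taking limits of the centers gives a covering of the same kind for $E_\infty\cap B(0,R)$. The sum of the radii tends to 0 as $k\to\infty$. Hence $E$ has one-dimensional Hausdorff measure zero.

Locally Lipschitz maps preserve this property, which has three consequences.

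1. The open set $\mathbb R^d\setminus E$ is dense.
2. Almost every sphere with a given center misses $E$.
3. The set $\mathbb R^d\setminus E$ is connected. Indeed, for $u,v\notin E$, the radial projection of $E$ from $u$ has zero length, and so has empty interior in the sphere because $d\ge2$. Thus $u$ is joined by segments avoiding $E$ to points arbitrarily close to $v$.

By the first consequence, we may compose all the $\alpha_n$ on the right with one fixed map $u\mapsto c+su$, $s>0$, so that in the new coordinates $E\cap\bar B(0,1/\eta)=\emptyset$. We still have $c_n\to z$ and $\rho_n\to0$.

*Step 3: the diffeomorphism.* Choose disjoint closed balls $B_j$, centered at the $p_j$, whose boundaries miss $E$. The open set

$$\Omega=(\mathbb R^d\setminus E)\cup\textstyle\bigcup_j\operatorname{int}B_j$$

has a dense connected subset, so it is connected. It contains all the $p_j$ and all the $U_j$.

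On a connected manifold of dimension at least 2, compactly supported smooth diffeomorphisms act transitively on $m$-tuples of distinct points (see Michor and Vizman [10]). So there is a diffeomorphism $g_2$, supported in $\Omega$, with $g_2(p_j)\in U_j$ for every $j$.

Each $E\cap B_j$ is a compact subset of $\operatorname{int}B_j$. Contracting radially towards the $p_j$, we obtain a diffeomorphism $g_1$, supported in $\bigcup_j\operatorname{int}B_j$, that maps $E\cap B_j$ into the neighborhood $g_2^{-1}(U_j)$ of $p_j$.

The map $g=g_2\circ g_1$ sends $E\cap B_j$ into $U_j$ and fixes the rest of $E$. Therefore the compact set

$$g^{-1}\Big(\bar B(0,1/\eta)\setminus\textstyle\bigcup_jU_j\Big)$$

misses $E$, and it misses $\alpha_n^{-1}(D_{n+1})$ for large $n\in J$. Finally, $p_j$ is a limit of points of $\alpha_n^{-1}(D_n)$ and $g(p_j)\in U_j$, so $g(\alpha_n^{-1}(D_n))$ eventually meets $U_j$. Discarding finitely many elements of $J$ completes the proof. ■
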